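\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{bbm}
\usepackage[capitalise]{cleveref}
\AtEndPreamble{\theoremstyle{acmdefinition}
  \newtheorem{remark}[theorem]{Remark}
  \newtheorem{axiom}{Axiom}}
\newcommand{\Rzk}{\textsc{Rzk}}
\newcommand{\I}{\mathbbm{2}}
\newcommand{\Univ}{\mathcal{U}}
\newcommand{\Cat}{\mathsf{Cat}}
\newcommand{\Core}{\mathsf{Core}}
\newcommand{\Fun}{\mathsf{Fun}}
\newcommand{\Arr}{\mathsf{Arr}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\isObj}{\mathsf{isObj}}
\newcommand{\isSpace}{\mathsf{isSpace}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Sec}{\mathrm{Sec}}
\newcommand{\Map}{\mathrm{Map}}

\begin{document}

\title{Categories from Restrictions: the $\infty$-Category of $\infty$-Categories without Modal Types}
\author{Claude}
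\date{Autonomous unpublished manuscript}

\begin{abstract}
The proof assistant \Rzk{} extends simplicial type theory with free-standing \emph{restrictions}, which can constrain any type at a variable point of the directed interval.
The known construction of the $\infty$-category of $\infty$-categories in simplicial type theory uses a different extension: modal types such as $\flat$, and a right adjoint to the arrow functor that does not exist in simplicial spaces.

We give a construction that uses restrictions instead.
Assuming extensionality, univalence, finite colimits, and propositions that represent topes, we define the \emph{core} of a type and a subtype $\Cat$ of the universe.
From two further axioms on the interval, we prove that $\Cat$ is a Rezk type, that its arrows are the core-preserving functions (\emph{directed univalence}, in an arbitrary context), and that every family valued in $\Cat$ is cocartesian.

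With restrictions read as homotopy fibres, both axioms hold in simplicial spaces, and there $\Cat$ classifies exactly the small cocartesian fibrations.
This classification is proved in the model, not in the type theory.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In this paper, we ask what the type restrictions of \Rzk{} can detect about a type.
Kudasov, Sim, and Ahrens~\cite{KSA} split the extension type of Riehl and Shulman's simplicial type theory (RSTT)~\cite{RS} into a function type over a shape and a restriction $A[\phi\mapsto a]$.
The split serves the type checker, and they report that the standard library uses no free-standing restriction.
But $A[t\equiv 0\mapsto a]$ makes sense for any type $A$ and a fresh point $t$ of the interval.
Does quantifying over such a point reveal how $A$ varies over its context?

We show that it reveals enough to recognise cocartesian fibrations one fibre at a time.
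The predicate that does so has four parts:
\[
\begin{array}{r@{\;\;}l@{\qquad}l}
  \text{category} \;= & \text{a Rezk type} & \text{(\cref{sec:review})}\\
  + & \text{whose core is a space} & \text{(\cref{sec:spaces,sec:core})}\\
  + & \text{whose core is dense} & \text{(\cref{sec:gluing})}\\
  + & \text{which has gluing at every point of the interval} & \text{(\cref{sec:gluing})}
\end{array}
\]
Under the assumptions of \cref{sec:assumptions}, the types that satisfy it form a directed univalent Rezk type $\Cat$.

\subsection{Background on Universes in Simplicial Type Theory}

The synthetic $\infty$-categories of RSTT are the Rezk types.
The subtype of the universe that they span is not an $\infty$-category of $\infty$-categories: an arrow in it is any family of Rezk types over the interval, and need not come from a functor.
One has to select the families that are \emph{cocartesian}.
The usual definition of this property refers to arrows in the base, whereas a predicate on the universe is given only a fibre.

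Gratzer, Weinberger, and Buchholtz~\cite{GWB24,GWB26} overcome this with the method of Licata, Orton, Pitts, and Spitters~\cite{LOPS}.
They postulate a right adjoint to $\I\to(-)$, which turns predicates on families into predicates on types.
Stating the adjunction requires a modal type theory, and validating it requires passing from simplicial to cubical spaces.
Their directed univalence theorem for categories is itself modal~\cite[Cor.~5.5]{GWB26}: for \emph{global} elements $A$ and $B$, it identifies $\hom_{\Cat}(A,B)$ with $\flat(A\to B)$, where $\flat$ takes the groupoid core.
None of this is available in the system of~\cite{KSA}, where concrete $\infty$-categories have to be postulated.

\subsection{This Paper: Cutting the Context}

In the model, a type is tested on simplices of its context.
A fresh point $t$ cuts such a simplex into a front face $t\equiv0$ and a back face $t\equiv1$.
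The restriction $A[t\equiv0\mapsto a]$ is the type of ways to extend a section from the front face to the whole simplex.
In \cref{sec:definitions} we use this to define which elements of $A$ are \emph{objects}; semantically, they are the cocartesian sections.

Our main result (\cref{thm:main}) is that $\Cat$ is Rezk, that its tautological family is cocartesian, and that
\[
  \hom_{\Cat}(A,B)\;\simeq\;\sum_{f:A\to B}\ \prod_{x:A}\big(\isObj(x)\to\isObj(f\,x)\big)
\]
for \emph{all} $A,B:\Cat$, global or not.
The theorem assumes the postulates (P1)--(P3) and the two axioms of \cref{sec:assumptions}.
It uses no modal type and no modal context.
The difficulty is that an element of a category need not be an object, and only objects come with an evident transport.
We reach the other elements by an induction that glues them from objects (\cref{lem:induction}).

In \cref{sec:validation} we verify the axioms in simplicial spaces and show that $\Cat$ is there the $\infty$-category of small $\infty$-categories (\cref{thm:semantics}).
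In one respect we obtain less than~\cite{GWB26}.
\emph{Straightening}, the fact that every global cocartesian family lands in $\Cat$, is for us a theorem about the model, and is available in the type theory only as an additional sound rule (\cref{rem:rule}).
Our proofs have not been machine-checked.

\section{\Rzk{} Review and the Ambient Theory}

\subsection{Restrictions, Rezk Types, and Fibrations}
\label{sec:review}

\paragraph{Restrictions.}
The interval $\I$ is totally ordered, with distinct endpoints $0$ and $1$.
A judgement holds \emph{under} a tope $\phi$ if it holds once $\phi$ is added to the tope context.
For a type $X$ defined under $\phi$, we write $\phi\to X$ or $X^\phi$ for the function type over the shape $\{\mathbbm{1}\mid\phi\}$, and leave its abstraction and application implicit.
The restriction $A[\phi\mapsto a]$ consists of the elements of $A$ that are definitionally equal to $a$ under $\phi$.
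If $\res:A\to A^\phi$ is the constant-function map, then $x\mapsto(\res\,x,x)$ and the second projection give an equivalence
\[
  A\;\simeq\;\textstyle\sum_{a:A^\phi}A[\phi\mapsto a].
\]
Thus $A[\phi\mapsto a]$ is the fibre of $\res$ over $a$.

\paragraph{Segal and Rezk types.}
The triangle $\Delta^2=\{(t,s)\mid s\le t\}$ has first edge $s\equiv0$, second edge $t\equiv1$, and long edge $s\equiv t$.
The horn $\Lambda^2_1$ consists of the first and second edges, and $\Lambda^2_0$ of the first and long edges.
A type is \emph{Segal} if maps from $\Lambda^2_1$ extend uniquely to $\Delta^2$, and \emph{Rezk} if moreover its identities coincide with its isomorphisms.
In a Segal type, the fillers of the boundary of a triangle or square are the identities between the two composites~\cite[\S5]{RS}.
Being Rezk is an orthogonality condition~\cite[\S4]{BW}, so it is preserved by dependent products and by pullbacks.

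\paragraph{Covariant families.}
A family $F$ over $\Gamma$ is \emph{covariant} if evaluation $\prod_{u:\I}F(\gamma\,u)\to F(\gamma\,0)$ is an equivalence for each $\gamma:\I\to\Gamma$.
This gives a transport along $\gamma$, with which every fibrewise map commutes.
A type $\Gamma$ is Segal if and only if $\hom_\Gamma(x,-)$ is covariant for every $x$, and then its transport is postcomposition~\cite[\S8, Prop.~8.13]{RS}.

\paragraph{Cocartesian families.}
Following Buchholtz and Weinberger~\cite{BW}, we call a family over $\Gamma$ \emph{cocartesian} if it satisfies three conditions.
Its fibres are Rezk.
Over every triangle of $\Gamma$, sections extend uniquely from $\Lambda^2_1$ to $\Delta^2$.
Finally, every element over the source of an arrow $\gamma$ extends to a section $\ell$ over $\gamma$ such that, over every triangle with first edge $\gamma$, sections on $\Lambda^2_0$ with first edge $\ell$ extend uniquely to $\Delta^2$.

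\subsection{Postulates and Two Axioms on the Interval}
\label{sec:assumptions}

Throughout, we add the following to declarative \Rzk{}.
\begin{itemize}
  \item[(P1)] Function extensionality, and relative function extensionality~\cite[Axiom~4.6]{RS} for all topes, including those that mention ambient points.
  \item[(P2)] A univalent universe $\Univ$, closed under the type formers. Unlike~\cite{KSA}, we treat it as a proper (large) type.
  \item[(P3)] In $\Univ$, an empty type and homotopy pushouts. For each tope $\phi$, a proposition $\ulcorner\phi\urcorner:\Univ$ that holds under $\phi$ and implies every proposition that holds under $\phi$.
\end{itemize}

By (P1), we may prove a proposition $Z$ by cases on an entailed disjunction $\phi\vee\psi$.
Indeed, if $z:Z$ under $\phi$ and $Z$ holds under $\psi$, then $Z[\phi\mapsto z]$ is contractible under $\psi$, which gives a second branch that agrees with the first.

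Call $X$ \emph{$\phi$-local} if $\res:X\to X^\phi$ is an equivalence.
Since $(-)^\phi$ commutes with dependent products and pullbacks, these preserve local types.
By (P1), elements of a $\phi$-local type that are equal under $\phi$ are equal.
Likewise, a map of $\phi$-local types that is an equivalence under $\phi$ is an equivalence.

For $t:\I$, let $L_tX$ be the join $\ulcorner t\equiv1\urcorner * X$, an ordinary pushout.
We use the following facts from Rijke, Shulman, and Spitters~\cite[\S\S1, 3]{RSS}.
The operation $L_t$ is the reflection onto the types that are contractible under $t\equiv1$, and it preserves pullbacks.
Say that $X$ is \emph{contractible away from $t\equiv1$} if $L_tX$ is contractible.
Such types are closed under $\Sigma$, and $L_t$ inverts a map exactly when all its fibres are of this kind.

\begin{axiom}[Generic point]
\label{ax:generic}
  Let $F:\I\to\Univ$. If each $F(t)$ is contractible away from $t\equiv1$, then $\prod_{t:\I}F(t)$ is contractible.
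\end{axiom}

\begin{axiom}[Vertex induction]
\label{ax:vertex}
  Let $R,Z:\Univ$ be propositions with $\neg\neg R$.
  Suppose that, for every $t:\I$, the hypotheses $(t\equiv0\to R)$ and $(t\equiv1\to Z)$ together imply $Z$.
  Then $Z$ holds.
\end{axiom}

In the model, the first axiom expresses that the top simplices of a prism share its initial vertex.
The second expresses that a simplex can be exhausted by removing its initial vertex repeatedly (\cref{prop:axioms}).

\begin{remark}[The homotopy reading]
\label{rem:reading}
Our definitions and proofs can also be read in homotopy type theory with a totally ordered set $\I$.
Topes are then propositions, and $A[\phi\mapsto a]$ is by definition the homotopy fibre of $\res$ (cf.~\cite[Lemma~2.4]{Kraus}).
An equation under $\phi$ becomes a path that depends on a proof of $\phi$.
We use the strictness of such equations only to suppress transports along these paths.
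\Cref{sec:validation} interprets this reading, so it does not depend on a strict semantics for the restrictions and subtyping of \Rzk{}.
\end{remark}

\section{Spaces, Objects, and Categories}
\label{sec:definitions}

This section defines $\Cat$. Every predicate introduced here is a proposition in $\Univ$.

\subsection{Spaces}
\label{sec:spaces}

We first need a test for the types that vary covariantly over their whole context.
A section of such a type should extend uniquely from the front face of a cut, unless that face is empty.

\begin{definition}[Space]
  A type $X:\Univ$ is a \emph{space} if it satisfies
  \[
    \isSpace(X)\;:=\;\prod_{t:\I}\ \prod_{x:X^{t\equiv0}}\mathsf{isContr}\big(L_t(X[t\equiv0\mapsto x])\big).
  \]
\end{definition}

Equivalently, $L_t$ inverts $\res:X\to X^{t\equiv0}$ for every $t$.

\begin{lemma}[Properties of spaces]
\label{lem:spaces}
  Let $t:\I$.
  \begin{enumerate}
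    \item Let $X$ be a space, $x:X^{t\equiv0}$, and $Z:\Univ$ a proposition that holds under $t\equiv1$.
      To prove $Z$, we may assume an element of $X[t\equiv0\mapsto x]$.
    \item A map of spaces that is an equivalence under $t\equiv0$ and under $t\equiv1$ is an equivalence.
    \item Spaces include the unit type and are closed under $\Sigma$, pullbacks, identity types, and $(-)^{t\equiv0}$.
    \item Given Axiom~\ref{ax:generic}, every family of spaces is covariant.
  \end{enumerate}
\end{lemma}

The proof is a direct calculation with $L_t$, given in \cref{app:spaces}.

\subsection{Objects and the Core}
\label{sec:core}

An object is an element out of which the hom-types are spaces.
We ask this also for targets defined only on a front face.

\begin{definition}[Object, core, functor]
  For $A,B:\Univ$ and $x:A$, put
  \begin{align*}
    \isObj(x)&:=\textstyle\prod_{t:\I}\prod_{y:A^{t\equiv0}}\isSpace\big(t\equiv0\to\hom_A(x,y)\big),\\
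    \Core\,A&:=\textstyle\sum_{x:A}\isObj(x),\\
    \Fun(A,B)&:=\textstyle\sum_{f:A\to B}\prod_{x:A}\big(\isObj(x)\to\isObj(f\,x)\big).
  \end{align*}
  We call the elements of $\Core\,A$ \emph{objects} and those of $\Fun(A,B)$ \emph{functors}.
\end{definition}

By univalence, equivalences preserve and reflect objects.

\begin{lemma}
\label{lem:objects}
  If $x$ is an object of $A$, then $\hom_A(x,y)$ is a space for every $y:A$.
  If $A$ is Rezk and $y$ is also an object, then $x=y$ is a space.
\end{lemma}
\begin{proof}
  For the first claim take $t:=0$.
  For the second, $x=y$ is equivalent to the type of arrows $x\to y$ with a left and a right inverse.
  That type is built by $\Sigma$ and identity types from hom-types out of $x$ and $y$, so \cref{lem:spaces}(3) applies.
\end{proof}

\begin{remark}[The core is not a comonad]
  A non-trivial $\flat$ cannot be an internal idempotent comonad on $\Univ$~\cite[\S4]{Shulman18}.
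  There is no conflict here, because $\Core$ does not act on arbitrary functions.
  For example, a map from the unit type is a functor only if its value is an object.
\end{remark}

\subsection{Gluing and Categories}
\label{sec:gluing}

For $x:A$ and $t:\I$, consider the arrows out of $x$ that are identities on the front face:
\[
  \Arr_t(x)\;:=\;\big(\textstyle\prod_{u:\I}A[u\equiv0\mapsto x]\big)\,[\,t\equiv0\mapsto\lambda u.\,x\,].
\]
Under $t\equiv1$ the outer restriction is vacuous, and $\Arr_t(x)$ consists of all arrows out of $x$.
Any function $g:A\to B$ maps $\Arr_t(x)$ to $\Arr_t(g\,x)$.

\begin{definition}[Gluing]
  A type $A$ \emph{has gluing} if $\Arr_t(x)$ is $(t\equiv1)$-local for all $t:\I$ and $x:A$.
\end{definition}

That is, an arrow out of $x$ on the back face extends uniquely to one that is an identity on the front face.

\begin{definition}[Category]
\label{def:category}
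  A type $A:\Univ$ is a \emph{category} if it is Rezk, it has gluing, $\Core\,A$ is a space, and the core is \emph{dense}: $\prod_{x:A}\neg\neg\,\isObj(x)$.
  We write $\Cat$ for the subtype of $\Univ$ consisting of the categories.
\end{definition}

The operation $\Arr_t$ commutes with dependent products and pullbacks of pointed types.
Hence Rezk types with gluing are closed under pullbacks and under dependent products, including those over shapes and topes.

\begin{lemma}[Precomposition]
\label{lem:precomposition}
  Let $A$ be a Rezk type with gluing, and let $\eta:\Arr_t(x)$ have target $x'$.
  For every $y:A$, the fibres of $\eta^*:\hom(x',y)\to\hom(x,y)$ are $(t\equiv1)$-local.
\end{lemma}
\begin{proof}
  Fix $h:\hom(x,y)$.
  Let $S$ be the type of squares $q:\I\to\I\to A$ with $q\,v\,0\equiv h\,v$, $q\,0\,u\equiv\eta\,u$, and $q\,1\,u\equiv y$.
  Since $A$ is Segal, $S\simeq\sum_{k:\hom(x',y)}(k\circ\eta=h)$, which is the fibre of $\eta^*$ over $h$.
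  Under $t\equiv0$ the arrow $\eta$ is an identity, so $S^{t\equiv0}$ is contractible.
  Therefore $S\simeq S[t\equiv0\mapsto\lambda v\,u.\,h\,v]$.
  The latter type is the fibre over $(\eta,\id_y)$ of the endpoint map
  \[
    \textstyle\prod_{v:\I}\Arr_t(h\,v)\longrightarrow\Arr_t(x)\times\Arr_t(y).
  \]
  This is a map of $(t\equiv1)$-local types, so its fibres are local.
\end{proof}

\section{From Arrows to Functors: Induction, Transport, and Directed Univalence}

In this section we assume both axioms and prove the main result.

\begin{theorem}[The category of categories]
\label{thm:main}
  Assume \textup{(P1)--(P3)} and Axioms~\ref{ax:generic} and~\ref{ax:vertex}.
  \begin{enumerate}
    \item For all $A,B:\Cat$, there is an equivalence $\tr:\hom_{\Cat}(A,B)\simeq\Fun(A,B)$.
    \item $\Cat$ is a Rezk type, and $\tr$ preserves identities and composition.
    \item For every type $\Gamma$, every family $\Gamma\to\Cat$ is cocartesian.
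  \end{enumerate}
\end{theorem}

We first show how to pass from objects to all elements (\cref{sec:induction}).
This yields the map $\tr$ (\cref{sec:transport}).
Its inverse is a mapping cylinder (\cref{sec:cylinder}), and the proof is assembled in \cref{sec:assembly}.

\subsection{From Objects to Elements}
\label{sec:induction}

\begin{lemma}[Induction on elements]
\label{lem:induction}
  Let $A$ be a category and $Z:A\to\Univ$ a family of propositions.
  Suppose that, for every $t:\I$, object $x$, and $\eta:\Arr_t(x)$, if $Z(\eta\,1)$ holds under $t\equiv1$ then it holds outright.
  Then $Z$ holds for every element of $A$.
\end{lemma}
\begin{proof}
  Fix $x':A$.
  Since the core is dense, we can apply Axiom~\ref{ax:vertex} to $\isObj(x')$ and $Z(x')$.
  So suppose that $x'$ is an object under $t\equiv0$ and that $Z(x')$ holds under $t\equiv1$.
  We use \cref{lem:spaces}(1) twice.
  As $\Core\,A$ is a space, we may assume an object $x$ with $x\equiv x'$ under $t\equiv0$.
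  As $\hom(x,x')$ is then a space, we may assume an arrow $\eta:x\to x'$ that is the identity under $t\equiv0$.
  The hypothesis gives $Z(x')$.
\end{proof}

Given $g:A\to B$, call $x:A$ \emph{$g$-free} if $g:\hom(x,y)\to\hom(g\,x,g\,y)$ is an equivalence for every $y:A$.
Write $\Free_g$ for the subtype of free elements.
Between free elements, $g$ induces equivalences on arrows and hence on isomorphisms.
So if $A$ and $B$ are Rezk, then $g:\Free_g\to B$ is an embedding: the type of \emph{free lifts} of any $b:B$ is a proposition.

\begin{lemma}[Gluing free elements]
\label{lem:free}
  Let $g:A\to B$ be a function between Rezk types with gluing, and let $\eta:\Arr_t(x)$ have target $x'$.
  If $x$ is $g$-free, and $x'$ is $g$-free under $t\equiv1$, then $x'$ is $g$-free.
\end{lemma}
\begin{proof}
  For $y:A$ we have a commuting square
  \[
  \begin{array}{ccc}
    \hom(x',y)&\longrightarrow&\hom(g\,x',g\,y)\\
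    {\scriptstyle\eta^*}\big\downarrow&&\big\downarrow{\scriptstyle(g\eta)^*}\\
    \hom(x,y)&\longrightarrow&\hom(g\,x,g\,y).
  \end{array}
  \]
  The bottom map is an equivalence, and the top map is one under $t\equiv1$.
  Hence the induced maps between vertical fibres are equivalences under $t\equiv1$.
  These fibres are local by \cref{lem:precomposition}, so the induced maps are equivalences, and so is the top map.
\end{proof}

\begin{proposition}[Freeness is tested on objects]
\label{prop:free}
  Let $g:A\to B$ be a function between Rezk types with gluing.
  \begin{enumerate}
    \item If $C$ is a category and $F:C\to A$ sends objects to $g$-free elements, then all values of $F$ are $g$-free.
    \item If $B$ is a category and every object of $B$ has a free lift, then $g:\Free_g\to B$ is an equivalence.
  \end{enumerate}
\end{proposition}
\begin{proof}
  (1) Apply \cref{lem:induction} to the proposition ``$F\,c$ is free''.
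  Its hypothesis is \cref{lem:free} for the arrow $F\eta$.

  (2) Apply \cref{lem:induction} to the type of free lifts.
  Let $b$ be an object and $\eta:\Arr_t(b)$, and suppose that $\eta\,1$ has a free lift $x''$ under $t\equiv1$.
  Let $x$ be the free lift of $b$; by path induction we may take $b$ to be $g\,x$.
  Under $t\equiv1$, freeness of $x$ gives an arrow $\zeta:x\to x''$ with $g\zeta=\eta$ as arrows out of $g\,x$.
  By gluing in $A$, it extends to some $\xi:\Arr_t(x)$, and $\xi\,1$ is free by \cref{lem:free}.
  The elements $g\xi$ and $\eta$ of $\Arr_t(g\,x)$ are equal under $t\equiv1$, so they are equal by gluing in $B$.
  Thus $\xi\,1$ is a free lift of $\eta\,1$.
\end{proof}

\begin{corollary}[Equivalences are detected at the endpoints]
\label{cor:detection}
  A functor $g:A\to B$ between categories that is an equivalence under $t\equiv0$ and under $t\equiv1$ is an equivalence.
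\end{corollary}
\begin{proof}
  For an object $x$ and any $y$, the map $\hom(x,y)\to\hom(g\,x,g\,y)$ is a map of spaces.
  So is $\Core\,A\to\Core\,B$.
  All these maps are equivalences by \cref{lem:spaces}(2).
  Thus every object of $A$ is free, and every object of $B$ has a free lift.
  \Cref{prop:free}, with $F:=\id$, gives $A\simeq\Free_g\simeq B$.
\end{proof}

\subsection{Transport along an Arrow of Categories}
\label{sec:transport}

Let $E:\I\to\Cat$.
The type $\prod_{u:\I}E\,u$ of sections is Rezk and has gluing.
Call a section \emph{free} if it is free for $\ev_0:\prod_uE\,u\to E\,0$.

\begin{proposition}[Free sections]
\label{prop:sections}
  Every $e:E\,0$ is the initial value of a unique free section $\lift(e)$.
  A section $\sigma$ takes only objects as values if and only if it is free and $\sigma\,0$ is an object.
\end{proposition}
\begin{proof}
  Suppose that all values of $\sigma$ are objects.
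  For any section $\tau$, the family $u\mapsto\hom(\sigma\,u,\tau\,u)$ consists of spaces, so \cref{lem:spaces}(4) gives
  \[
    \hom(\sigma,\tau)\simeq\textstyle\prod_u\hom(\sigma\,u,\tau\,u)\simeq\hom(\sigma\,0,\tau\,0).
  \]
  Hence $\sigma$ is free.
  The family $u\mapsto\Core(E\,u)$ is covariant too, so every object of $E\,0$ starts a section of objects, which is a free lift.
  \Cref{prop:free}(2) now gives the first claim.
  The remaining implication follows from the uniqueness of free lifts.
\end{proof}

Define $\tr_E(e):=\lift(e)(1)$. By \cref{prop:sections}, this is a functor $E\,0\to E\,1$.

\begin{proposition}[Covariance of functors]
\label{prop:covariance}
  For every category $C$, the family $\Fun(C,-)$ over $\Cat$ is covariant.
  Its transport along $E$ is postcomposition with $\tr_E$.
\end{proposition}
\begin{proof}
  An element of $\prod_u\Fun(C,E\,u)$ is a function $F:C\to\prod_uE\,u$ that sends objects to sections of objects.
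  By \cref{prop:sections} and \cref{prop:free}(1), this holds exactly when all values of $F$ are free and $\ev_0\circ F$ is a functor.
  Since $\ev_0:\Free_{\ev_0}\to E\,0$ is an equivalence with inverse $\lift$, such functions correspond to functors $f:C\to E\,0$, by $F=\lift\circ f$.
\end{proof}

\begin{corollary}
\label{cor:cocone}
  Let $B$ be a category and $\pi:\prod_u\Fun(E\,u,B)$. Then $\pi_1\circ\tr_E=\pi_0$.
  In particular, $\tr_E=\id$ if $E$ is constant.
\end{corollary}
\begin{proof}
  Apply \cref{prop:covariance} to the constant arrow at $B$.
  It shows that every map $\I\to\Fun(E\,0,B)$ equals the constant map with the same initial value.
  Now take the map $u\mapsto\lambda e.\,\pi_u(\lift(e)(u))$.
  For the last claim, take $\pi_u:=\id$.
\end{proof}

\subsection{The Cylinder of a Functor}
\label{sec:cylinder}

For a functor $f:A\to B$ between categories and $t:\I$, define
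\[
  V_f(t)\;:=\;\textstyle\sum_{a:A^{t\equiv0}}B[t\equiv0\mapsto f\,a].
\]
This is the pullback $A^{t\equiv0}\times_{B^{t\equiv0}}B$, the directed analogue of a Glue type~\cite{CCHM,WL}.
Under $t\equiv0$, the first projection is an equivalence $p:V_f(t)\to A$.
Under $t\equiv1$, the second projection $\pi_t:V_f(t)\to B$ is an equivalence.

\begin{proposition}[The cylinder is a category]
\label{prop:cylinder}
  $V_f(t)$ is a category.
  A pair $(a,b)$ is an object if and only if $b$ is an object and $a$ is an object under $t\equiv0$.
\end{proposition}
\begin{proof}
  Write $V$ for $V_f(t)$.
  As a pullback of products of Rezk types with gluing, it is Rezk and has gluing.
  Call a pair \emph{good} if it satisfies the stated condition.
  Under $t\equiv1$, good pairs and objects coincide, since $\pi_t$ is an equivalence.
  We may therefore use \cref{lem:spaces}(1) in proving either implication.

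  \emph{Good pairs are objects.}
  Let $(a,b)$ be good.
  Since $\Core\,A$ is a space, we may assume that $a$ extends to an object $\bar a$ of $A$.
  Let $s:\I$, and let $(a',b'):V$ be defined under $s\equiv0$.
  The type $s\equiv0\to\hom_V((a,b),(a',b'))$ is the pullback of $H_A\to H_B^{\,t\equiv0}\leftarrow H_B$, where
  \[
    H_A:=\big(s\equiv0\wedge t\equiv0\to\hom_A(\bar a,a')\big),\qquad
    H_B:=\big(s\equiv0\to\hom_B(b,b')\big).
  \]
  Here $H_B$ is a space because $b$ is an object.
  The tope $s\equiv0\wedge t\equiv0$ is equivalent to $t\equiv0$ if $s\le t$, and to $s\equiv0$ if $t\le s$.
  In both cases $H_A$ is a space because $\bar a$ is an object.
  So the pullback is a space by \cref{lem:spaces}(3).

  \emph{Objects are good pairs.}
  Let $v=(a,b)$ be an object.
  Under $t\equiv0$ the map $p$ is an equivalence, so there $a$ and $f\,a$ are objects.
  Since $\Core\,B$ is a space, we may assume an object $b'$ with $b'\equiv f\,a$ under $t\equiv0$.
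  Then $v':=(a,b')$ is good, hence an object, and $v'\equiv v$ under $t\equiv0$.
  By \cref{lem:objects}, $v=v'$ is a space, and it contains $\mathsf{refl}$ under $t\equiv0$.
  So we may assume $v=v'$, and $v$ is good.

  \emph{The core is a space.}
  We have shown that $\Core\,V$ is the pullback of
  $(\Core\,A)^{t\equiv0}\to(\Core\,B)^{t\equiv0}\leftarrow\Core\,B$.
  It is a space by \cref{lem:spaces}(3).

  \emph{The core is dense.}
  Let $(a,b):V$ and $R:=(t\equiv0\to\isObj(a))$.
  We have $\neg\neg\,\isObj(b)$, so it suffices to prove $\neg\neg R$.
  Assume $\neg R$.
  Under $t\equiv0$ this says $\neg\,\isObj(a)$, contradicting density in $A$.
  So the empty type is inhabited under $t\equiv0$.
  This proves $R$, a contradiction.
\end{proof}

\subsection{Directed Univalence}
\label{sec:assembly}

\begin{proof}[Proof of \cref{thm:main}]
  (1) Consider the maps
  \[
    (\I\to\Cat)\;\rightleftarrows\;\textstyle\sum_{A,B:\Cat}\Fun(A,B),\qquad
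    E\mapsto(E\,0,E\,1,\tr_E),\qquad(A,B,f)\mapsto V_f.
  \]
  The first lies over $\Cat\times\Cat$, so it suffices to show that they are mutually inverse.

  Start with $f:A\to B$.
  Each $\pi_t$ is a functor by \cref{prop:cylinder}, so \cref{cor:cocone} gives
  \begin{equation}
  \label{eq:cylinder}
    \pi_1\circ\tr_{V_f}\;=\;\pi_0\;=\;f\circ p.
  \end{equation}
  Since $p:V_f(0)\to A$ and $\pi_1:V_f(1)\to B$ are equivalences, univalence gives $(V_f(0),V_f(1),\tr_{V_f})=(A,B,f)$.

  Start with $E$. For $t:\I$, define the arrow
  \[
    E^t\,u\;:=\;\mathsf{rec}_\vee(u\le t\mapsto E\,t,\ t\le u\mapsto E\,u)
  \]
  from $E\,t$ to $E\,1$.
  Under $t\equiv0$ it is $E$, and under $t\equiv1$ it is constant.
  Hence
  \[
    g_t:E\,t\to V_{\tr_E}(t),\qquad g_t(e):=(e,\ \tr_{E^t}(e))
  \]
  is well typed, and it is a functor by \cref{prop:cylinder}.
  Under $t\equiv0$ we have $p\circ g_t=\id$.
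  Under $t\equiv1$ we have $\pi_t\circ g_t=\id$, by \cref{cor:cocone}.
  So $g_t$ is an equivalence by \cref{cor:detection}.
  Univalence and extensionality give $E=V_{\tr_E}$.

  (2) By (1) and \cref{prop:covariance}, every family $\hom_{\Cat}(A,-)$ is covariant, so $\Cat$ is Segal.
  The fibrewise map $\tr:\hom_{\Cat}(A,-)\to\Fun(A,-)$ commutes with transport, which says that it preserves composition.
  It preserves identities by \cref{cor:cocone}.
  Therefore isomorphisms $A\cong B$ correspond to functors with a left and a right inverse functor.
  These are just the equivalences $A\simeq B$, because every equivalence and its inverse are functors.
  The composite $(A=B)\to(A\cong B)\simeq(A\simeq B)$ sends $\mathsf{refl}$ to the identity, so it is an equivalence by univalence.
  Thus $\Cat$ is Rezk.

  (3) By (1) and (2), every triangle in $\Cat$ is an iterated cylinder, whose sections can be computed.
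  The computation is in \cref{app:cocartesian}.
\end{proof}

\begin{remark}[The role of the axioms]
  Axiom~\ref{ax:generic} is used only in \cref{lem:spaces}(4), and Axiom~\ref{ax:vertex} only in \cref{lem:induction}.
  The first cannot be dropped.
  Interpret types as $\infty$-groupoids and $\I$ as the set $\{0,1\}$.
  Then Axiom~\ref{ax:vertex} holds, all hom-types are contractible, and the categories are the propositions.
  There is an arrow from the unit type to the empty type, but no functor.
\end{remark}

\section{Validation}
\label{sec:validation}

We interpret the homotopy reading (\cref{rem:reading}) in the $\infty$-topos of simplicial spaces~\cite{Shulman19}, using a classical metatheory.
The interval is $\Delta^1$, and $\Univ$ classifies the maps with small fibres.
Closed Rezk types are complete Segal spaces~\cite[App.~A]{RS}, which we identify with $\infty$-categories.

\subsection{The Axioms}

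For a type $X$ over $\Gamma$ and a simplex $\sigma:\Delta^m\to\Gamma$, write $X(\sigma)$ for the $\infty$-groupoid of sections over $\sigma$.
A proposition $\prod_{x:X}Z(x)$ holds over $\sigma$ when $Z(x)$ holds over $\sigma\alpha$ for all $\alpha:[n]\to[m]$ and $x\in X(\sigma\alpha)$.
A proposition holds over a vertex exactly when it holds over some degeneracy of that vertex.
It follows that $\neg R$ holds over $\sigma$ when $R$ holds over no vertex of $\sigma$, and $\neg\neg R$ when $R$ holds over every vertex.

A point $t$ over $\sigma$ is a map $\Delta^m\to\Delta^1$.
It is determined by its front face $t^{-1}(0)=[0,k]$, where $-1\le k\le m$.
For $k\ge0$ we have
\begin{equation}
\label{eq:cut}
  (X^{t\equiv0})(\sigma)\simeq X(\sigma|_{[0,k]}),\qquad (L_tX)(\sigma)\simeq X(\sigma),
\end{equation}
and for $k=-1$ both left-hand sides are contractible.
The statement about $L_t$ holds because pushouts are computed levelwise.
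Consequently, $\isSpace(X)$ holds over $\sigma$ exactly when, over every $\sigma\alpha$, restriction of sections to each non-empty front face is an equivalence.
By two-out-of-three it suffices to test the initial vertex.
So the condition says that $\sigma^*X\to\Delta^m$ is a left fibration.

\begin{proposition}
\label{prop:axioms}
  Axioms~\ref{ax:generic} and~\ref{ax:vertex} hold in simplicial spaces.
\end{proposition}
\begin{proof}
  Suppose that the hypothesis of Axiom~\ref{ax:generic} holds over an $m$-simplex.
  By \eqref{eq:cut}, $F$ has contractible sections over every simplex of $\Delta^m\times\Delta^1$ that meets $\Delta^m\times\{0\}$.
  This prism is an iterated pushout of $m+1$ simplices of dimension $m+1$ along simplices of dimension $m$, all of which contain the vertex $(0,0)$.
  So the sections of $F$ over the prism form an iterated pullback of contractible $\infty$-groupoids.
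  They are the sections of $\prod_tF(t)$ over the given simplex.

  Suppose that the hypotheses of Axiom~\ref{ax:vertex} hold over $\sigma:\Delta^m\to\Gamma$, and hence over its faces.
  We argue by induction on $m$, taking the point $t$ with front face $\{0\}$.
  Then $t\equiv0\to R$ holds over $\sigma$ because $R$ holds over each vertex.
  Also $t\equiv1\to Z$ holds: vacuously if $m=0$, and otherwise by induction applied to $\sigma|_{[1,m]}$.
  So $Z$ holds over $\sigma$.
\end{proof}

\subsection{$\Cat$ Classifies Cocartesian Fibrations}

We use three results of Lurie~\cite{HTT}.
In a cocartesian fibration, every locally cocartesian edge is cocartesian (Prop.~2.4.2.8), and the cocartesian edges span a left fibration (Cor.~2.4.2.5).
Moreover, small cocartesian fibrations over $[m]$ correspond to functors $[m]\to\mathrm{Cat}_\infty$ (Thm.~3.2.0.1), naturally in $[m]$~\cite[App.~A]{GHN}.

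\begin{theorem}[Classification]
\label{thm:semantics}
  In simplicial spaces, a small type $E$ over $\Delta^m$ is a category if and only if $E\to[m]$ is a cocartesian fibration of $\infty$-categories.
  In that case its objects over any simplex are the cocartesian sections.
  Hence $\Cat$ is interpreted as the $\infty$-category $\mathrm{Cat}_\infty$ of small $\infty$-categories.
\end{theorem}
\begin{proof}
  Suppose that $E$ is a category.
  By \cref{prop:axioms} and \cref{thm:main}(3), it is a cocartesian family over $\Delta^m$.
  The $\Lambda^2_1$ condition makes its total space Segal.
  That space is complete, since its fibres are complete and its isomorphisms lie over identities.
  The $\Lambda^2_0$ condition says that the lifts $\ell$ are cocartesian edges.

  Conversely, let $E\to[m]$ be a cocartesian fibration, and write $\Sec(E)$ for its $\infty$-category of sections.
  Cocartesian fibrations are stable under pullback, so it suffices to check each condition of \cref{def:category} on data over the identity of $\Delta^m$.

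  \emph{Rezk.}
  For a shape $K$, the sections of the type $K\to E$ are the maps $K\to\Sec(E)$.
  So the Segal and Rezk conditions follow from those for $\Sec(E)$.

  \emph{Gluing.}
  Fix a section $x$ and a cut with front face $P=[0,k]$ and back face $Q=[k+1,m]$.
  The sections of $\Arr_t(x)$ are the arrows out of $x$ in the fibre $D$ of $\Sec(E)\to\Sec(E|_P)$ over $x|_P$.
  We must identify them with the arrows out of $x|_Q$ in $\Sec(E|_Q)$.
  This is immediate if $P$ or $Q$ is empty.
  Otherwise $[m]$ is the iterated pushout of the $\infty$-categories $P$, $[k,k+1]$, and $Q$, so
  \[
    D\;\simeq\;E_{x_k/}\times_E\Sec(E|_Q),
  \]
  where the second factor maps to $E$ by evaluation at $k+1$.
  Thus $D\to\Sec(E|_Q)$ is a pullback of a coslice projection.
  It is therefore a left fibration, which gives the identification.

  \emph{Objects.}
  By \eqref{eq:cut} and the description of spaces, a section $x$ is an object exactly when, for all $\alpha:[n]\to[m]$ and $y\in\Sec(\alpha^*E)$, the restriction
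  \begin{equation}
  \label{eq:object}
    \Map(z,y)\longrightarrow\Map(z_0,y_0),\qquad z:=x\alpha,
  \end{equation}
  is an equivalence. Its domain is the iterated pullback
  \[
    \Map(z_0,y_0)\times_{\Map(z_0,y_1)}\Map(z_1,y_1)\times_{\Map(z_1,y_2)}\cdots\times_{\Map(z_{n-1},y_n)}\Map(z_n,y_n).
  \]
  If $x$ is cocartesian, each $\Map(z_{i+1},y_{i+1})\to\Map(z_i,y_{i+1})$ is an equivalence, and so is \eqref{eq:object}.
  Conversely, take $n=1$ and any edge $y:z_0\to y_1$ over $\alpha$.
  The fibre of \eqref{eq:object} over the identity is the fibre of $\Map(z_1,y_1)\to\Map(z_0,y_1)$ over $y$.
  So every edge of an object is locally cocartesian, hence cocartesian.

  \emph{The core.}
  We have shown that $\Core\,E$ is spanned by the cocartesian edges.
  It is a left fibration, so it is a space.
  It contains every vertex, so it is dense.

  Thus $\Cat$ is the subobject of $\Univ$ whose $m$-simplices are the small cocartesian fibrations over $[m]$.
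  The last claim follows by straightening.
\end{proof}

\begin{example}[Global categories]
  Every small closed Rezk type $A$ is interpreted as a category, and its cocartesian edges are its invertible arrows.
  So $\Core\,A$ is the groupoid core $\flat A$.
  For two such types, a section of $\Fun(A,B)$ over $\Delta^m$ is a chain of $m$ natural isomorphisms between functors $A\to B$.
  So $\Fun(A,B)$ is $\flat(A\to B)$, and \cref{thm:main}(1) specialises to the formula of~\cite[Cor.~5.5]{GWB26}.
\end{example}

\begin{remark}[Straightening as a rule]
\label{rem:rule}
  The proof of \cref{thm:semantics} shows that the following rule is sound: from a \emph{closed} proof that $E:\Gamma\to\Univ$ is cocartesian, infer that every $E\,\gamma$ is a category.
  Indeed, its first paragraph makes the pullback of $E$ to any simplex a cocartesian fibration.
  This rule supplies concrete elements of $\Cat$; we do not claim that the two axioms alone supply non-trivial ones.
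  As in the no-go theorem of~\cite{LOPS}, closedness is essential.
  In the context $t:\I$, the proposition $\ulcorner t\equiv0\urcorner$ is a cocartesian family over the unit type, but $\{0\}\to[1]$ is not a cocartesian fibration.
\end{remark}

\section{Related Work}

\paragraph*{Restrictions}
The restrictions we use are those of \Rzk{}~\cite{KSA}, and the notation goes back to cubical type theory~\cite{CCHM}.
Lossin~\cite[Remark~3.2.3]{Lossin} notes that they allow more definitions than RSTT and that their behaviour is not well understood.
Kraus~\cite{Kraus} treats them uniformly with extension types in two-level type theory, and compares them with homotopy fibres.
Our proofs assume variables of restricted type, so they lie outside the fragment covered by the conservativity theorem of~\cite{KSA}.

\paragraph*{Directed Univalence with Modal Types}
Weaver and Licata~\cite{WL} construct a directed univalent universe of covariant families in bicubical sets.
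Gratzer, Weinberger, and Buchholtz construct the category of spaces~\cite{GWB24} and the category of categories~\cite{GWB26} in triangulated type theory.
The latter paper is the closest to ours.
We take from this line of work the mapping cylinder, and the plan of comparing a family with the cylinder of its transport.
What differs is the definition of the universe and of the core, and the induction that yields transport and detects equivalences.
These remove the modal types and the right adjoint, and extend directed univalence from global elements to all elements.

\paragraph*{Semantic and Model-Independent Constructions}
Cavallo, Riehl, and Sattler~\cite{CRS} prove directed univalence for the covariant universe in simplicial objects of an $\infty$-topos.
Sattler and W\"arn~\cite{SW} construct universal cocartesian fibrations in the model-independent language of $\infty$-categories.
Our aim is different, namely a predicate that can be written and used inside non-modal type theory.
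\Cref{thm:semantics} relies on the classical straightening theorem and does not reprove it.

\paragraph*{Open and Closed Reflections}
The operations $(-)^\phi$ and $L_t$ are the open and closed modalities of~\cite{RSS}.
Unlike $\flat$, they are definable in homotopy type theory and stable under substitution.
They also appear in the study of the directed interval by Bakke, Sterling, Williams, and Ye~\cite{BSWY}.

\section{Conclusion and Future Work}

We have shown that restrictions at a variable point of the interval recognise cocartesian fibrations in simplicial spaces (\cref{thm:semantics}).
Given (P1)--(P3) and two axioms valid in that model, the resulting subtype of the universe is provably Rezk and directed univalent (\cref{thm:main}).
All these assumptions are ordinary postulates and need no new judgement forms.

Three questions remain open.
The first is to find axioms on the interval that prove particular types to be categories, without the rule of \cref{rem:rule}.
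The second is whether Axiom~\ref{ax:vertex} is needed for \cref{thm:main}.
The third is whether the same method applies in cubical spaces, since \cref{lem:spaces,prop:cylinder} use the linearity of the interval.

\appendix

\section{Properties of Spaces}
\label{app:spaces}

\begin{proof}[Proof of \cref{lem:spaces}]
  (1) The proposition $Z$ is contractible under $t\equiv1$.
  So a map $X[t\equiv0\mapsto x]\to Z$ extends to $L_t(X[t\equiv0\mapsto x])$, which is inhabited.

  (2) Let $g:X\to Y$ be the map.
  Then $g^{t\equiv0}$ is an equivalence, and $L_t$ inverts $\res$ for both $X$ and $Y$.
  So $L_t$ inverts $g$, and $L_tF$ is contractible for every fibre $F$ of $g$.
  But $F$ is contractible under $t\equiv1$, so $F\simeq L_tF$.

  (3) Both $L_s$ and $L_s((-)^{s\equiv0})$ preserve the unit type and pullbacks.
  This gives closure under those, and hence under identity types.
  For $\Sigma$, use
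  \[
    \big(\textstyle\sum_{x:X}Y\,x\big)[s\equiv0\mapsto(x_0,y_0)]\;\simeq\;\sum_{x:X[s\equiv0\mapsto x_0]}(Y\,x)[s\equiv0\mapsto y_0].
  \]
  For $X^{t\equiv0}$, we must show that $L_s$ inverts $r:X^{t\equiv0}\to X^{t\equiv0\wedge s\equiv0}$.
  If $s\le t$, then $r$ is an equivalence.
  If $t\le s$, its codomain is $X^{s\equiv0}$, and $t\equiv1$ entails $s\equiv1$.
  So every type contractible under $s\equiv1$ is contractible under $t\equiv1$, and $L_s$ inverts every map that $L_t$ inverts.
  Hence $L_s$ inverts both $X\to X^{t\equiv0}$ and $X\to X^{s\equiv0}$, and therefore $r$.

  (4) For a family of spaces $X:\I\to\Univ$, the fibre of $\prod_uX\,u\to X\,0$ over $x$ is $\prod_u(X\,u)[u\equiv0\mapsto x]$.
  It is contractible by Axiom~\ref{ax:generic}.
\end{proof}

\section{The Tautological Family Is Cocartesian}
\label{app:cocartesian}

\begin{proof}[Proof of \cref{thm:main}(3)]
  Cocartesian families are stable under reindexing, so it suffices to treat the tautological family over $\Cat$.
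  Its fibres are Rezk by definition.
  By part~(1), we may take any given arrow of $\Cat$ to be $V_f$ for a functor $f:A\to B$.

  We first describe the triangles with this first edge.
  For a category $C$ and a functor $g:B\to C$, put
  \[
    W(t,s)\;:=\;V_{g\circ\pi_t}(s)\qquad(s\le t).
  \]
  This is a triangle in $\Cat$ by \cref{prop:cylinder}, and the first projection identifies its first edge with $V_f$.
  Consider the type of all triangles in $\Cat$ with an identification of the first edge with $V_f$.
  By parts~(1) and~(2), transport along the second edge is an equivalence from this type to $\sum_{C:\Cat}\Fun(V_f(1),C)$.
  By \eqref{eq:cylinder}, it sends $W$ to $(C,g\circ\pi_1)$.
  Since $\pi_1$ is an equivalence, every such triangle is of the form $W$.

  Let $K$ be one of $\Delta^2$, $\Lambda^2_1$, and $\Lambda^2_0$.
  Each contains the edge $s\equiv0$, so
  \[
    \prod_{(t,s):K}W(t,s)\;\simeq\;\sum_{d:\prod_tV_f(t)}\ \prod_{(t,s):K}C\,[\,s\equiv0\mapsto g(\pi_t(d\,t))\,],
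  \]
  compatibly with restriction in $K$.
  Extending a section of $W$ from a horn therefore amounts to filling the corresponding horn in $C$.
  For $\Lambda^2_1$ the filler is unique, since $C$ is Segal.

  An element of $V_f(0)$ has the form $(a,f\,a)$ with $a:A$; take $\ell(t):=(a,f\,a)$.
  If $d=\ell$, the first edge of the horn in $C$ is the identity of $g(f\,a)$.
  The fillers of such a $\Lambda^2_0$ horn with long edge $h$ form the type $\sum_k(k\circ\id=h)$, which is contractible.
\end{proof}

\end{document}
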